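# The Size of Robust General Value Function Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A General Value Function Network (GVFN) uses the answers to predictive questions as its state. With exact arithmetic, $n$ questions suffice in any environment with $n$ latent states. A prediction is checked against sampled returns, however, so the distinctions it draws should be visible on the scale of those returns. We ask how many General Value Functions (GVFs) are needed under this requirement. For linear composition and bounded returns, we construct $n$-state hidden Markov models of polynomial horizon that need $2^{\Omega(n^{1/5})}$ GVFs. Every smaller network gives almost identical answers on two histories with almost disjoint futures. If returns may be unbounded and their scale is the standard deviation, $n^{\Omega(\sqrt{\log n})}$ linearly composed GVFs can still be needed. For nonlinear, non-expansive composition with bounded answers, the lower bound is $2^{\Omega(n)}$. Conversely, $(n+\log H)^{O(n)}$ time-dependent GVFs with bounded returns suffice for every hidden Markov model of horizon $H$. Growth with the horizon is unavoidable for linear networks, even with four states.

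## 1. Introduction

An agent that sees only part of its environment has to decide what to remember. One proposal is that it should remember predictions, because the meaning of a prediction can be checked against later experience. This idea underlies predictive state representations (PSRs) (Littman, Sutton, & Singh, 2001), TD networks (Sutton & Tanner, 2004) and the predictive representation hypothesis (Rafols, Ring, Sutton, & Tanner, 2005). Schlegel et al. (2021) developed it into a recurrent architecture, the GVFN, in which each hidden unit is trained to answer a GVF question (Sutton et al., 2011).

The proposal assumes that little is lost by restricting the state to predictions. The main theoretical support is the result of Littman et al. (2001) that the probabilities of $n$ tests form a sufficient state in any $n$-state environment. That result assumes exact arithmetic. Two histories with very different futures may differ only in probabilities too small to estimate.

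GVFs appear to remove this difficulty. A GVF can pool exponentially many futures into one number, and composition lets it ask about the answers to other questions. The usual examples that defeat short tests, such as long delays and parities, are solved by one or two GVFs. It is therefore natural to expect that a small set of good questions always exists, and that the remaining problem is to discover it.

In this work, we ask: does every small environment have a small set of GVFs whose answers visibly distinguish different futures? For linear composition and for non-expansive composition, the answer is no.

- **Bounded returns.** Linearly composed networks can need $2^{\Omega(n^{1/5})}$ GVFs (Theorem 1). Below a bound of this order, a state consisting of the correct answers plus very slight noise predicts a target at almost chance level. An unconstrained recurrent state with $O(n)$ ternary units predicts it with probability $0.99$ (Corollary 1).
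- **Unbounded returns.** When answers are compared with the standard deviation of the return, linear networks can need $n^{\Omega(\sqrt{\log n})}$ GVFs at polynomial horizon. With four states they can need $\Omega(\sqrt{\log H})$, so no function of $n$ alone suffices (Theorem 2).
- **Nonlinear composition.** Non-expansive networks with bounded answers can need $2^{\Omega(n)}$ GVFs (Theorem 3). At polynomial horizon this is tight up to a logarithmic factor in the exponent (Proposition 1).
- **A converse.** Every hidden Markov model has an adequate time-dependent linear network with bounded returns and $(n+\log H)^{O(n)}$ GVFs (Theorem 4).

The lower bounds use no computational assumptions. They hold when the questions are chosen with full knowledge of the environment, so better discovery algorithms cannot avoid them.

## 2. Problem Formulation

We consider an episodic hidden Markov model with $n$ states and horizon $H$. It has latent states $z_0,\dots,z_H\in\{1,\dots,n\}$ and observations $o_0,\dots,o_H$ in a finite set $\mathcal O$. It is specified by the law of $(z_0,o_0)$ and by kernels $P_t(o_t,z_t\mid z_{t-1})$. Actions appear only in Proposition 1. The lower bounds need none.

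A history is a sequence $h_t=(o_0,\dots,o_t)$ of positive probability, and its future is $(o_{t+1},\dots,o_H)$. For histories $h,h'$ of equal length, $d(h,h')$ is the total variation distance between the conditional laws of their futures. A useful state should distinguish $h$ from $h'$ when $d(h,h')$ is close to one.

## 3. Question Networks and Their Signal

A *question network* of size $m$ is a collection of maps $g_t(o,\cdot):\mathbb R^m\to\mathbb R^m$. Its answers are given by the Bellman equation

$$V(h_H)=0,\qquad V(h_t)=\mathbb E\big[g_{t+1}(o_{t+1},V(h_{t+1}))\mid h_t\big]. \tag{1}$$

Component $j$ of $g_t(o,v)$ is the cumulant of GVF $j$ plus its continuation times $v_j$. The cumulant may depend on the other answers. The state of a perfectly trained GVFN is $V(h_t)$.

We do not let cumulants be arbitrary functions of the history, since the belief state could then be supplied as a cumulant. Corollary 1 does allow them to consult a separate, limited memory. We study two classes of networks.

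**Assumption 1 (Linear Composition).** *$g_t(o,v)=c_t(o)+\Gamma_t(o)v$, for arbitrary vectors $c_t(o)$ and matrices $\Gamma_t(o)$.*

**Assumption 2 (Non-expansive Composition).** *$\|g_t(o,v)-g_t(o,v')\|_\infty\le\|v-v'\|_\infty$ for all $t,o,v,v'$.*

Under Assumption 1, the diagonal of $\Gamma_t(o)$ holds the continuations and the other entries hold the compositional weights. Cycles, negative weights and weights above one are allowed. This class includes PSR tests, $k$-step forecasts, TD networks with linear targets, and discounted or terminating GVFs. Its answers are $V(h_t)=\mathbb E[G_t\mid h_t]$, for the returns

$$G_H=0,\qquad G_t=c_{t+1}(o_{t+1})+\Gamma_{t+1}(o_{t+1})\,G_{t+1}. \tag{2}$$

Rescaling a GVF magnifies differences between its answers, but it magnifies the return equally. We therefore measure the ratio. For two histories at time $t$, define the *signal* of a linear network by

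$$\operatorname{sig}_\infty(h,h')=\max_j\frac{|V_j(h)-V_j(h')|}{\|G_{t,j}\|_\infty},\qquad \operatorname{sig}_2(h,h')=\max_j\frac{|V_j(h)-V_j(h')|}{\operatorname{sd}(G_{t,j})}.$$

The essential supremum and the standard deviation are taken under the equal mixture of the two future laws, and $0/0=0$. We always have $\operatorname{sig}_\infty\le\operatorname{sig}_2$.

The signal limits what a squared loss on the returns can reward. Knowing which of the two histories occurred reduces the optimal squared error of any GVF by at most the fraction $\operatorname{sig}_2^2/4$. This applies whether the GVFs form the state or serve as auxiliary tasks.

## 4. A Case Study: Tracking a Sign

All our lower bounds use one type of environment. A *block* is a joint law of two observation strings $x,y$ of fixed lengths and a sign $b\in\{\pm1\}$. The *sign-tracking environment* with $B$ blocks has three stages.

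1. It shows a fair sign $o_0$.
2. It draws $B$ independent blocks $(x^i,y^i,b_i)$ and shows $x^1y^1\cdots x^By^B$, one symbol per step.
3. It shows the target $o_H=o_0b_1\cdots b_B$.

We call $\sigma_i=o_0b_1\cdots b_i$ the running sign. We write $h^+$ and $h^-$ for the histories $o_0=1$ and $o_0=-1$.

If a block simply displays $b$, this is a parity task. A single GVF with $\Gamma(o)=o$ then separates $h^+$ from $h^-$. In general, the questions must extract $b$ from $x$ and $y$ while passing only $m$ numbers, linearly, between the two strings. For $p\in\{2,\infty\}$, define

$$\rho_p(m)=\sup\big\{|\mathbb E[f(x,y)\,b]| : \operatorname{rank}f\le m,\ \|f\|_p\le1\big\}.$$

Here $f$ is viewed as a matrix with rows $x$ and columns $y$, and the norm is taken under the block law. A *matrix product of width $m$* is a function $u^\top A_1(o_1)\cdots A_T(o_T)v$ with $m\times m$ matrices. The following lemma is a low-rank version of the XOR lemmas used for streaming algorithms (Assadi & N, 2021).

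**Lemma 1.** *Consider a sign-tracking environment with $B$ blocks, and let $p\in\{2,\infty\}$.*

*(i) If $F$ is a matrix product of width $m$ in the symbols of the blocks, then $|\mathbb E[F\,b_1\cdots b_B]|\le\rho_p(m)^B\|F\|_p$.*

*(ii) Every linear network of size $m$ has $\operatorname{sig}_p(h^+,h^-)\le2\rho_p(m)^B$.*

*(iii) If some decoder $\hat b(x,y)\in\{\pm1\}$ differs from $b$ with probability at most $\delta$, then $d(h^+,h^-)\ge1-2B\delta$.*

*Proof.* (i) Write $F=u^\top M_1\cdots M_Bv$, where $M_i=M_i'(x^i)M_i''(y^i)$. Define

$$F_i=u^\top\,\mathbb E[b_1M_1]\cdots\mathbb E[b_iM_i]\;M_{i+1}\cdots M_B\,v .$$

Then $F_0=F$, and $F_B=\mathbb E[Fb_1\cdots b_B]$ by independence. Fix the blocks after block $i$. As a function of $(x^i,y^i)$, $F_{i-1}$ has rank at most $m$, and $F_i$ is the mean of $b_iF_{i-1}$ over block $i$. So $|F_i|$ is at most $\rho_p(m)$ times the $L^p$ norm of $F_{i-1}$ over block $i$. Taking the $L^p$ norm over the later blocks gives $\|F_i\|_p\le\rho_p(m)\|F_{i-1}\|_p$, and the claim follows.

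(ii) Write $G_{0,j}=G(\omega,o_H)$, where $\omega=(o_1,\dots,o_{H-1})$. By (2),

$$F(\omega):=\tfrac12\big(G(\omega,1)-G(\omega,-1)\big)=e_j^\top\Gamma_1(o_1)\cdots\Gamma_{H-1}(o_{H-1})\,\tfrac12\big(c_H(1)-c_H(-1)\big)$$

is a matrix product of width $m$. Moreover, $V_j(h^+)-V_j(h^-)=2\,\mathbb E[Fb_1\cdots b_B]$. Under the equal mixture, $o_H$ is a fair sign independent of $\omega$, so $\operatorname{Var}(G\mid\omega)=F(\omega)^2$. Hence $\|F\|_2\le\operatorname{sd}(G)$, and clearly $\|F\|_\infty\le\|G\|_\infty$. Now apply (i).

(iii) The event $o_H\prod_i\hat b(x^i,y^i)=1$ has probability at least $1-B\delta$ after $h^+$ and at most $B\delta$ after $h^-$. ∎

We also use the fact that a matrix of rank at most $m$ has trace norm at most $\sqrt m$ times its Frobenius norm. Suppose $\chi$ is a $\pm1$ matrix with $R$ rows, all pairwise orthogonal, and $(x,y)$ is uniform. Duality between the trace and operator norms then gives

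$$|\mathbb E[f\chi]|\le\sqrt{m/R}\;\|f\|_2\qquad\text{whenever }\operatorname{rank}f\le m. \tag{3}$$

For example, take $x,y$ uniform in $\{0,1\}^k$ and $b=(-1)^{x\cdot y}$. A recurrent state of $k+1$ bits tracks the running sign exactly, while (3) gives $\rho_2(m)\le\sqrt{m2^{-k}}$. This already separates recurrent states from GVFs. The environment, however, has to store $x$, which takes exponentially many latent states. The task in the next section is to find hard blocks that can be generated with few states.

## 5. Lower Bounds on the Number of GVFs

We first treat bounded returns, then remove the bound, and finally turn to nonlinear composition.

### 5.1 Bounded Returns

The hard block consists of two sparse strings that usually have exactly one active position in common. The environment has to remember only that position. An observer has to find it.

**Theorem 1.** *For every integer $q\ge1$, there is a sign-tracking environment with $\mathcal O=\{-1,0,1\}$, $n=\Theta(q^5)$ states, horizon $H=\Theta(q^6)$ and $d(h^+,h^-)\ge0.98$, with the following property. Under Assumption 1, every network of size $m\le4^q$ has*

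$$\operatorname{sig}_\infty(h^+,h^-)\le2\cdot4^{-q}.$$

*Proof.* We construct the block (Part 1), associate a polynomial with each low-rank matrix (Part 2), and use its derivative to bound the correlation with $b$ (Part 3). Parts 2 and 3 adapt the trace-norm and polynomial method that Razborov (2003) developed for set disjointness.

**Part 1:** *The environment is small, and the two futures are far apart.*

Set

$$\lambda=\frac1{4800\,q^3},\qquad k=57600\,q^5,\qquad B=2q,$$

so that $k\lambda=12q^2$ and $k\lambda^2=1/(400q)$. Let $\nu$ give mass $\lambda/2$ to each of $\pm1$ and mass $1-\lambda$ to $0$. The strings $x,y$ have length $k$.

Draw an index $I$ that equals $0$ with probability $k\lambda^2$ and is otherwise uniform in $\{1,\dots,k\}$.

- If $I\ge1$, let $x_I,y_I$ be independent fair signs, draw all other symbols independently from $\nu$, and set $b=x_Iy_I$.
- If $I=0$, draw all symbols independently from $\nu$, and let $b$ be an independent fair sign.

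The second case gives every triple $(x,y,b)$ positive probability.

The latent state holds $I$ and one sign. That sign is multiplied by $x_I$ and by $y_I$ as they are emitted, or by the hidden fair sign when $I=0$. Thus $n=2(k+1)$ and $H=2kB+1$.

Let $\hat b$ be the product of all nonzero terms $x_iy_i$. It can be wrong only if $I=0$ or some position other than $I$ is active in both strings. Its error probability is therefore $\delta\le2k\lambda^2$, and $B\delta\le0.01$. Lemma 1(iii) gives $d(h^+,h^-)\ge0.98$.

**Part 2:** *A bounded low-rank matrix responds slowly to correlation between the strings.*

Let $f$ have rank at most $4^q$ and entries in $[-1,1]$. Draw $x\sim\nu^{\otimes k}$. Independently for each $i$, set $y_i=x_i$ with probability $\theta$, and otherwise draw $y_i\sim\nu$. Let $\varphi_f(\theta)$ be the mean of $f(x,y)$. We claim that

$$|\varphi_f'(0)|\le6q^2. \tag{4}$$

Take an orthonormal basis $e_0=1,e_1,e_2$ of $L^2(\nu)$, with tensor products $e_\alpha$ for $\alpha\in\{0,1,2\}^k$. Let $|\alpha|$ be the number of nonzero entries of $\alpha$. Expand $f=\sum_{\alpha,\beta}\hat f_{\alpha\beta}\,e_\alpha(x)e_\beta(y)$. Under the correlated law, $e_\alpha(x)e_\beta(y)$ has mean $\theta^{|\alpha|}$ if $\alpha=\beta$ and mean zero otherwise. Hence

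$$\varphi_f(\theta)=\sum_\alpha\hat f_{\alpha\alpha}\,\theta^{|\alpha|}.$$

The matrix $\hat f$ has the same rank as $f$ and Frobenius norm at most one. Its trace norm is therefore at most $2^q$, which implies $\sum_\alpha|\hat f_{\alpha\alpha}|\le2^q$.

Let $\psi$ be the truncation of $\varphi_f$ to degree $q$. On $[0,1/2]$ we have $|\varphi_f|\le1$ and $|\varphi_f-\psi|\le2^q2^{-q-1}$, so $|\psi|\le3/2$. Markov's inequality states that a polynomial of degree at most $q$, bounded by $K$ on an interval of length $\ell$, has derivative bounded by $2q^2K/\ell$ on that interval. Since $\psi'(0)=\varphi_f'(0)$, this proves (4).

**Part 3:** *The block has $\rho_\infty(4^q)\le1/2$.*

The block has full support, so $\|f\|_\infty\le1$ bounds every entry of $f$. Let $\mathbb E_i^\pm$ denote expectation when $y_i=\pm x_i$ and all symbols other than $y_i$ are drawn independently from $\nu$. Put $f^-(x,y)=f(x,-y)$. Differentiating the product law at $\theta=0$, and using the symmetry of $\nu$, gives

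$$\varphi_f'(0)-\varphi_{f^-}'(0)=\sum_{i=1}^k\big(\mathbb E_i^+f-\mathbb E_i^-f\big)=2\lambda\sum_{i=1}^k\mathbb E[fb\mid I=i].$$

For the last equality, the contributions from $x_i=0$ cancel. The remaining event has probability $\lambda$, and on it the two laws are those of the block given $I=i$ and $b=\pm1$.

Inequality (4) holds for both $f$ and $f^-$. Since $\mathbb E[fb\mid I=0]=0$, we get

$$|\mathbb E[fb]|\le\frac{12q^2}{2k\lambda}=\frac12 .$$

Lemma 1(ii), with $B=2q$, completes the proof. ∎

We now translate this into prediction accuracy. In practice, cumulants may use a window of observations or another hand-designed summary. To cover this, define a *side memory* to be a variable $\mu_t$, where $\mu_0$ is a function of $o_0$ and $\mu_t$ is a function of $(t,\mu_{t-1},o_t)$. We let $c_{t+1}$ and $\Gamma_{t+1}$ depend on $\mu_t$ as well as $o_{t+1}$.

**Corollary 1.** *In the environment of Theorem 1, consider a linear network with at most $2^q$ GVFs, returns in $[-1,1]$, and a side memory of $q$ bits. Let $\tau$ be the end of block $q$. Suppose that at time $\tau$ an agent retains only $\mu_\tau$ and*

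$$s_\tau=V(h_\tau)+\eta\,\xi,$$

*where $\xi$ is an independent standard Gaussian vector and $\eta\ge2^{-q/4}$. However it processes $o_{\tau+1},\dots,o_{H-1}$, the agent predicts $o_H$ correctly with probability at most $1/2+2^{1-q/4}$.*

*In contrast, a time-dependent recurrent update with $n/2$ ternary units predicts $o_H$ correctly with probability at least $0.99$.*

*Proof.* Keeping one copy of the network for each memory value gives an ordinary linear network of size at most $4^q$. For each memory value $\mu$ reachable at time $\tau$, let $v(\mu,\sigma)$ be the mean return from memory $\mu$ and running sign $\sigma$. Lemma 1(ii), applied to the last $q$ blocks, gives

$$\|v(\mu,1)-v(\mu,-1)\|_\infty\le2^{1-q}.$$

The vector $V(h_\tau)$ lies on the segment between $v(\mu_\tau,1)$ and $v(\mu_\tau,-1)$. Replacing it by $v(\mu_\tau,1)$ thus moves it by at most $2^{1-q/2}$ in Euclidean norm. By Pinsker's inequality for the two Gaussians, this changes the success probability by at most $2^{1-q/2}/(2\eta)\le2^{-q/4}$.

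After the replacement, the prediction $\hat o\in\{\pm1\}$ depends on the past only through $\mu_\tau$. Averaging over the noise and the later blocks gives $\mathbb E[\hat o\,o_H]=\mathbb E[\phi(\mu_\tau)\,\sigma_q]$ for some $\phi$ with values in $[-1,1]$. For fixed $o_0$, $\phi(\mu_\tau)$ is a matrix product of width $2^q$ in the first $q$ blocks. Lemma 1(i) gives $|\mathbb E[\hat o\,o_H]|\le2^{-q}$. The original success probability is therefore at most $1/2+2^{-q-1}+2^{-q/4}$, which proves the first claim.

For the second claim, store the current $x$ in $k$ units and the estimated running sign in one more. Update that sign with the decoder from Part 1. ∎

### 5.2 Unbounded Returns

Boundedness matters in the preceding proof. The matrix $\sum_ix_iy_i$ has rank $k$ and usually equals $b$, although it is occasionally large. One might hope that allowing rare large returns restores polynomial size. Two other blocks show that it does not.

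**Theorem 2.** *Under Assumption 1, with no bound on the returns, the following hold.*

*(a) For infinitely many $n$, there is a sign-tracking environment with $n$ states, at most $n$ observations, horizon $O(n^4\log n)$ and $d(h^+,h^-)=1$, in which every network of size at most $n^{c\sqrt{\log n}}$ has $\operatorname{sig}_2(h^+,h^-)\le2e^{-n}$. Here $c>0$ is an absolute constant.*

*(b) For every integer $N\ge1$, there is a sign-tracking environment with four states, two observations, horizon $2^{O(N^2)}$ and $d(h^+,h^-)\ge0.98$, in which every network of size at most $N$ has $\operatorname{sig}_2(h^+,h^-)\le2\exp(-2^N)$.*

*Proof.* Matrices of rank at most $m$ are closed under scaling, so

$$1-\rho_2(m)^2=\inf_{\operatorname{rank}f\le m}\mathbb E(f-b)^2=:\kappa .$$

By Lemma 1(ii), the signal is at most $2\exp(-B\kappa/2)$. It remains to bound $\kappa$ from below.

**Part (a).** We use a function whose two values both have short certificates but whose rank is large, an idea that goes back to Mehlhorn and Schmidt (1982). We compose it with inner products, as in Shi and Zhu (2009).

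Fix an integer $w\ge4$. The strings have symbols $x_{ij},y_{ij}\in\mathbb F_2^w$, indexed by a $w\times w$ grid. Write $u_{ij}=x_{ij}\cdot y_{ij}\in\{0,1\}$. Draw a fair sign $b$, and then a *certificate*:

- If $b=1$, choose a uniform row and require $u_{ij}=1$ throughout it.
- If $b=-1$, choose one uniform position in each row and require $u_{ij}=0$ at those positions.

Draw each $x_{ij}$ uniformly from the nonzero vectors. Draw each $y_{ij}$ uniformly, subject to any requirement at its position. In both cases,

$$b=1-2\prod_i\Big(1-\prod_ju_{ij}\Big), \tag{5}$$

so $b$ can be decoded exactly and $d(h^+,h^-)=1$.

The latent state holds the running sign, the certificate, and the $w$ symbols of $x$ at the certificate's positions. This takes $n=2(w+w^w)2^{w^2}$ states, so $2^{w^2}\le n\le2^{2w^2}$.

Let $U$ be the uniform law on pairs $(x,y)$ with every $x_{ij}\ne0$. Each such pair satisfies at least one certificate. That certificate is chosen with probability at least $w^{-w}/2$, and gives the pair density $2^w$ relative to $U$. The block law therefore has density at least $w^{-w}$ relative to $U$.

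Let $\chi=(-1)^{\sum_{ij}u_{ij}}$. Under $U$ the $u_{ij}$ are independent fair bits, so (5) gives $|\mathbb E_U[b\chi]|=2^{1-w^2}$. The matrix $\chi$ has $(2^w-1)^{w^2}\ge2^{w^3-w^2}$ rows, and they are pairwise orthogonal.

Suppose $\operatorname{rank}f\le2^{w^3-3w^2-2}$, and let $e=\|f-b\|_{L^2(U)}$. By (3),

$$2^{1-w^2}\le|\mathbb E_U[(b-f)\chi]|+|\mathbb E_U[f\chi]|\le e+2^{-w^2-1}(1+e).$$

This forces $e\ge2^{-w^2}$, and hence $\kappa\ge w^{-w}2^{-2w^2}\ge n^{-3}$. Taking $B=2n^4$ gives signal at most $2e^{-n}$ and horizon $2w^2B+1$. Finally, $2^{w^3-3w^2-2}=n^{\Theta(\sqrt{\log n})}$.

**Part (b).** Draw a fair sign $b$. Show $2N+1$ copies of it, each flipped independently with probability $\lambda=2^{-3N-12}$. Let $x$ be the first $N$ symbols and $y$ the rest. The latent state holds $b$ and the running sign, so there are four states.

The majority decoder $\hat b$ has error probability $\delta\le\binom{2N+1}{N+1}\lambda^{N+1}\le4^N\lambda^{N+1}$. Every string is within $N$ flips of a constant string. It therefore has probability at least $\frac12\lambda^N(1-\lambda)^{N+1}\ge\lambda^N/4$.

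For $0\le i,j\le N$, choose one $x$ with $i$ plus signs and one $y$ with $N+1-j$ plus signs. On these rows and columns, $\hat b$ is the matrix $S$ with $S_{ij}=1$ for $i\ge j$ and $S_{ij}=-1$ otherwise. For any vector $v$,

$$2v_0=(Sv)_0+(Sv)_N,\qquad 2v_i=(Sv)_i-(Sv)_{i-1}\quad(1\le i\le N).$$

Thus $\|Sv\|_2\ge\|v\|_2$, and every matrix of rank at most $N$ is at Frobenius distance at least one from $S$. For $\operatorname{rank}f\le N$, it follows that $\|f-\hat b\|_2\ge\lambda^{N/2}/2$.

Since $\|\hat b-b\|_2=2\sqrt\delta\le\lambda^{N/2}/4$, we obtain $\kappa\ge\lambda^N/16$. Take $B=2^{N+5}\lambda^{-N}$. Then $B\kappa/2\ge2^N$ and $B\delta\le2^{-7}$, and the horizon is $(2N+1)B+1=2^{O(N^2)}$. Lemma 1 gives both claims. ∎

Theorems 1 and 2 extend to continuing problems. Placing the clock in the latent state and restarting independently gives a time-homogeneous model with $O(nH)$ states. For integrable returns, averaging over later episodes only changes the last cumulant in (2). This preserves the answers and cannot increase either denominator of the signal.

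### 5.3 Nonlinear Composition

A nonlinear cumulant can use the agent's own future answers in ways that rank does not capture. There is no longer a return of the form (2). We instead normalize the answers to $[-1,1]$ and require that composition not amplify errors. The hard block is the indexing problem from one-way communication complexity (Kremer, Nisan, & Ron, 1999).

**Theorem 3.** *For every power of two $n\ge16$, there is a sign-tracking environment with $n$ states, two observations, horizon at most $n^2$ and $d(h^+,h^-)=1$, with the following property. Under Assumption 2, every network of size $m\le\frac12e^{n/16}$ with answers in $[-1,1]$ satisfies*

$$\|V(h^+)-V(h^-)\|_\infty\le2^{1-n}.$$

*Proof.* Let $k=n/2$ and $B=n$. Draw $x$ uniformly from $\{\pm1\}^k$, and draw an independent uniform index $I\in\{1,\dots,k\}$. Let $y$ encode $I$ in $\log_2k$ symbols, and set $b=x_I$. The latent state holds $I$ and a sign, which is multiplied by $x_I$ when that symbol is emitted. Decoding is exact.

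We need two consequences of (1). First, by backward induction, $V(h_t)$ depends only on $t$ and the law of the future. Second, if the next $\ell$ observations $\omega$ have the same law after $h$ and $h'$, then iterating Assumption 2 gives

$$\|V(h)-V(h')\|_\infty\le\mathbb E_\omega\|V(h\omega)-V(h'\omega)\|_\infty. \tag{6}$$

After block $i$, the history determines $\sigma_i$, and $\sigma_i$ determines the law of the future. Let $\Delta_i$ be the $\ell_\infty$ distance between the answers for its two values. Then $\Delta_B\le2$.

Now consider the moment in block $i$ just after $x$ has been shown. The law of the future depends only on $u=\sigma_{i-1}x$, since $\sigma_i=u_I$. Write $W(u)$ for the answers at that moment. Changing one coordinate of $u$ changes $\sigma_i$ with probability $1/k$. By (6), it changes each $W_j(u)$ by at most $\Delta_i/k$.

By the bounded differences inequality, $W_j(u)-\mathbb EW_j$ is sub-Gaussian with variance proxy $\Delta_i^2/(4k)$ when $u$ is uniform. The maximal inequality for sub-Gaussian variables gives

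$$\mathbb E\|W(u)-\mathbb EW\|_\infty\le\frac{\Delta_i}{2}\sqrt{\frac{2\ln(2m)}k}\le\frac{\Delta_i}4 .$$

Applying (6) to the emission of $x$ yields $\Delta_{i-1}\le\mathbb E\|W(x)-W(-x)\|_\infty\le\Delta_i/2$. Hence $\Delta_0\le2^{1-n}$. ∎

## 6. Networks That Always Suffice

We now show that large enough networks do provide a robust state. Both constructions use the true model and let the questions depend on time.

### 6.1 Non-expansive Networks

For this result we allow finitely many actions. Each GVF specifies the action under which its expectation in (1) is taken. The distance $d(h,h')$ is maximized over policies for the future. The proof is a covering argument for the $\alpha$-vectors of Smallwood and Sondik (1973).

**Proposition 1.** *For every POMDP with $n$ states and horizon $H$, and every $\epsilon\in(0,1)$, there is a linear, non-expansive network of size at most $\lceil2H/\epsilon\rceil^n$, with answers in $[0,1]$, such that all histories of equal length satisfy*

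$$\|V(h)-V(h')\|_\infty\ge d(h,h')-\epsilon.$$

*Proof.* A *backup* of a set $\mathcal N\subseteq[0,1]^n$ at time $t$ is a vector

$$z\mapsto\sum_{o,z'}P_{t+1}(o,z'\mid z,a)\,\alpha_o(z'),$$

for some action $a$ and some choices $\alpha_o\in\mathcal N$. Let $\mathcal A_H=\{\mathbf 0,\mathbf 1\}$, and let $\mathcal A_t$ consist of all backups of $\mathcal A_{t+1}$. These vectors give the probabilities of all future events under all deterministic policies. If $h,h'$ have beliefs $\mathbf p,\mathbf p'$, then $d(h,h')=\max_{\alpha\in\mathcal A_t}\langle\mathbf p-\mathbf p',\alpha\rangle$.

Divide $[0,1]^n$ into $\lceil2H/\epsilon\rceil^n$ equal cubes. Set $\mathcal N_H=\mathcal A_H$. Form $\mathcal N_t$ by keeping one backup of $\mathcal N_{t+1}$ from each cube that contains one. Backups are non-expansive, so by induction every vector in $\mathcal A_t$ is within $(H-t)\epsilon/(2H)$ of $\mathcal N_t$ in $\ell_\infty$.

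Each $\alpha\in\mathcal N_t$ defines a GVF with answer $\langle\mathbf p,\alpha\rangle$. It takes action $a$ and has continuation zero. On seeing $o$, its cumulant is the next answer to $\alpha_o$, or the constant $0$ or $1$ at the last step. Replacing the maximizing vector by its neighbour in $\mathcal N_t$ loses at most $\epsilon$. ∎

For $H=n^2$ and fixed $\epsilon$, this gives size $2^{O(n\log n)}$, against the lower bound $2^{\Omega(n)}$ of Theorem 3.

### 6.2 Polylogarithmic Dependence on the Horizon

The size in Proposition 1 grows polynomially with $H$. Without actions, general linear composition reduces this growth to polylogarithmic.

We first need a way to combine low-rank approximations made at different times. For an array $F$ on a product $\Sigma_1\times\dots\times\Sigma_T$ of finite sets, its *unfolding* at $s$ is the matrix whose rows are indexed by the first $s$ coordinates and whose columns are indexed by the rest.

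**Lemma 2.** *Let $\zeta>0$, and suppose every unfolding of $F$ is entrywise within $\zeta$ of a matrix of rank at most $r$. Then there is an array $\tilde F$ whose unfoldings all have rank at most $r$, with*

$$\|F-\tilde F\|_\infty\le\big(3(r+1)^2\big)^{\lceil\log_2T\rceil}\zeta .$$

Estimates of this type are known for tensor trains (Savostyanov, 2014; Osinsky, 2019). Appendix A proves the form stated here.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every hidden Markov model with $n\ge2$ states and horizon $H$, and every $\epsilon\in(0,1)$, there is a time-dependent linear network of size at most $(n+\log_2(H/\epsilon))^{Cn}$, with returns in $[-1,1]$, such that all histories of equal length satisfy*

$$\|V(h)-V(h')\|_\infty\ge\frac2n\,d(h,h')^2-\epsilon .$$

*Proof.* We find $n$ bounded functions of the future that separate histories (Part 1). We show that they are nearly low rank at each time (Part 2), and then turn them into GVFs (Part 3).

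**Part 1:** *Guessing the present state from the future separates histories.*

Let $\vartheta=\epsilon/(20H)$. Define a smoothed model in which, before each transition, the state is replaced by a uniform one with probability $\vartheta$. For a future $v$ starting after time $t<H$, let $\beta_i(v)$ be its probability from state $i$ in the smoothed model. Then

$$\min_i\beta_i(v)\ge\frac\vartheta n\max_i\beta_i(v). \tag{7}$$

Define $Q_{t,i}(v)=\beta_i(v)/\sum_l\beta_l(v)$, with $0/0=0$. This is the classical form of the recovery map of Barnum and Knill (2002).

Let $\mathbf p,\mathbf p'$ be the true beliefs after $h,h'$. Let $\tilde P,\tilde P'$ be the future laws obtained by running the smoothed model from these beliefs, and let $\tilde d$ be their total variation distance. By Cauchy–Schwarz,

$$\sum_i(p_i-p_i')\big(\mathbb E_{\tilde P}Q_{t,i}-\mathbb E_{\tilde P'}Q_{t,i}\big)=\sum_v\frac{(\tilde P(v)-\tilde P'(v))^2}{\sum_l\beta_l(v)}\ge\frac{4\tilde d^2}n .$$

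Since $\|\mathbf p-\mathbf p'\|_1\le2$, some $Q_{t,i}$ has means differing by at least $2\tilde d^2/n$.

Smoothing changes each future law by at most $H\vartheta=\epsilon/20$ in total variation. Thus $\tilde d^2\ge d(h,h')^2-\epsilon/5$, and each of the two means changes by at most $\epsilon/20$. Under the true model, therefore,

$$\max_i\big|\mathbb E[Q_{t,i}\mid h]-\mathbb E[Q_{t,i}\mid h']\big|\ge\frac2n\,d(h,h')^2-\frac\epsilon2. \tag{8}$$

**Part 2:** *All the functions $Q_{t,i}$ fit into one array with nearly low-rank unfoldings.*

At each position $1,\dots,H$, use a symbol consisting of an observation and a marker in $\{0,\dots,n\}$. If the first nonzero marker is $i$, at position $t+1$, set $F=Q_{t,i}(o_{t+1},\dots,o_H)$. If all markers are zero, set $F=0$.

Consider any unfolding. The rows whose markers are all zero are identical, so they contribute at most one to the rank. Every other nonzero row has the form

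$$v\mapsto\frac{\langle\alpha,\beta(v)\rangle}{\langle\alpha',\beta(v)\rangle},\qquad 0\le\alpha\le\alpha',\quad\alpha'\ne0.$$

Here $v$ is the sequence of observations after the cut. The vector $\alpha$ gives the joint probabilities of the observations from the marker to the cut and the state at the cut, starting from state $i$. The vector $\alpha'$ is the sum of these vectors over all starting states.

In these rows, columns with $\beta(v)=0$ vanish. For the other columns, scale $\beta(v)$ so that its largest entry is one. By (7), it then lies in one of $J^n$ boxes of the form $\prod_i(\bar\beta_i/2,\bar\beta_i]$, where each $\bar\beta_i$ is a power of two and $J=\lfloor\log_2(n/\vartheta)\rfloor+1$.

On such a box, $\xi=1-\langle\alpha',\beta\rangle/\langle\alpha',\bar\beta\rangle$ lies in $[0,1/2]$. For any integer $D\ge1$,

$$\frac{\langle\alpha,\beta\rangle}{\langle\alpha',\bar\beta\rangle}\sum_{l=0}^{D-1}\xi^l=\frac{\langle\alpha,\beta\rangle}{\langle\alpha',\beta\rangle}\,(1-\xi^D).$$

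The left side is a polynomial in $\beta$ of degree at most $D$, and it is within $2^{-D}$ of the row. The boxes do not depend on the row. So every unfolding is within $2^{-D}$ of a matrix of rank at most

$$r=1+\big(J(D+1)\big)^n.$$

**Part 3:** *The array is approximated by the returns of a small network.*

Put $\Lambda=n+\log_2(H/\epsilon)$. Then $J=O(\Lambda)$, and the logarithm of the factor in Lemma 2 is $O(\Lambda^2\log(\Lambda D))$. Choose $D=\lceil C'\Lambda^3\rceil$ for a large absolute constant $C'$. Lemma 2 gives an array $\tilde F$ within $\epsilon/4$ of $F$, whose unfoldings all have rank at most $r=\Lambda^{O(n)}$.

An array whose unfoldings all have rank at most $r$ factors as

$$\tilde F=A_1(o_1,i_1)\cdots A_H(o_H,i_H),$$

where $A_1$ is a row, $A_H$ is a column, and all inner dimensions are at most $r$ (Oseledets, 2011). Fix any observation $o^*$. Set $R_H=1$, and define

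$$R_t=A_{t+1}(o_{t+1},0)\,R_{t+1},\qquad \tilde Q_{t,i}=A_1(o^*,0)\cdots A_t(o^*,0)\,A_{t+1}(o_{t+1},i)\,R_{t+1}.$$

Then $|\tilde Q_{t,i}-Q_{t,i}|\le\epsilon/4$ everywhere.

For $t<H$, let $G_t$ consist of $R_t$, padded with zeros, and the $n$ numbers $\tilde Q_{t,i}-\frac12$. These vectors satisfy (2), with the whole last step treated as a cumulant. The last $n$ returns lie in $[-1,1]$. Rescaling the coordinates of each $R_t$, and adjusting the matrices to match, puts the others in $[-1,1]$ too. The network has size $r+n$, and (8) gives the claimed separation. ∎

To combine the bounds, call a linear network *robust* if $\operatorname{sig}_\infty(h,h')\ge1/n$ whenever $d(h,h')\ge0.9$. Let $m^*(n,H)$ be the smallest $m$ such that every $n$-state hidden Markov model of horizon $H$ has a robust, possibly time-dependent, linear network of size at most $m$.

**Corollary 2.** *As $n\to\infty$,*

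$$2^{\Omega(n^{1/5})}\le m^*(n,n^2)\le2^{O(n\log n)}.$$

*For each fixed $n\ge4$, as $H\to\infty$,*

$$\Omega\big(\sqrt{\log H}\big)\le m^*(n,H)\le(\log H)^{O(n)}.$$

*Proof.* The upper bounds follow from Theorem 4 with $\epsilon=1/(2n)$. The lower bounds follow from Theorems 1 and 2(b), after adding unused states and prepending constant observations to reach the given $n$ and $H$. ∎

## 7. Connections to Other Predictive State Approaches

Our results are consistent with the theorem of Littman et al. (2001). Each environment above has at most $n$ tests per time step that separate histories exactly. The lower bounds concern the size of that separation. They show that replacing the tests with any polynomial number of linearly composed GVFs cannot always make it visible.

Learning guarantees for predictive models usually assume that a known family of predictions is informative. Examples include the singular value conditions of Hsu, Kakade, and Zhang (2012), the observability assumption of Sun, Venkatraman, Boots, and Bagnell (2016), and the well-conditioned PSRs of Liu, Netrapalli, Szepesvári, and Jin (2023). Theorems 1 and 2 show that quantitative assumptions of this kind remain restrictive even when the predictions are freely chosen linear GVFs. Methods based on conditional sampling (Kakade, Krishnamurthy, Mahajan, & Zhang, 2023; Liu & Moitra, 2025) do not keep a state of well-scaled expected returns, so our bounds do not apply to them.

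Earlier lower bounds address other restrictions. Mossel and Roch (2005) and Han, Jiang, and Wu (2024) give hardness results under computational assumptions. Sharan, Kakade, Liang, and Valiant (2018) also bound the length of the observation window needed for prediction. None of these rules out a small set of informative GVFs.

The closest result in form is by Göös, Kiefer, and Yuan (2022). They use communication complexity to show that a language and its complement can both have small nondeterministic automata, while every unambiguous automaton for the language has at least quasi-polynomial size. That result concerns exact recognition. Ours concern even very weak correlation, under the distribution that the small model itself generates.

## 8. Discussion and Conclusions

We asked whether a small environment always has a small, robust predictive state. For hidden Markov models and linear networks with bounded returns, the worst-case size is exponential in a power of the number of states. For a fixed number of states, at least four, it grows polylogarithmically with the horizon. A failure to discover good GVFs can therefore mean that no small set of good GVFs exists.

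The obstruction is simple to describe. An agent can know something now that matters only through a computation on observations it has not yet received. A recurrent state can hold that information and perform the computation later. A predictive state must already contain a question whose return performs it. This supports the hybrid architectures suggested by Schlegel et al. (2021), in which only some units are predictions. Corollary 1 shows that the unconstrained part can need a number of bits that grows as a power of $n$.

Several limitations remain. The environments are worst-case constructions, and we do not claim that they are typical. The exponent in Corollary 2 is only located between $1/5$ and $1$. For unbounded returns, we have not determined whether the worst case at polynomial horizon is quasi-polynomial or exponential. The upper bounds are existence results and do not provide a discovery algorithm.

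Finally, our lower bounds do not cover composition that is both nonlinear and expansive. Such networks can amplify small differences between answers, along with errors in those answers. Whether they can be made both small and stable in every finite environment is an open question.

## Appendix A. Proof of Lemma 2

The argument uses the maximal-volume principle of Goreinov and Tyrtyshnikov (2001). Let $K=3(r+1)^2$. We show by induction on $\ell$ that error $K^\ell\zeta$ is achievable whenever $T\le2^\ell$. For $T=1$, take $\tilde F=F$.

For the inductive step, view $F$ as its unfolding at $s=\lceil T/2\rceil$. Set $e=K^{\ell-1}\zeta$ and $\tau=2(r+1)^2e$. Among square submatrices $M=F(\mathcal I,\mathcal J)$ of size $k\le r+1$, choose one that maximizes $|\det M|/\tau^k$. The empty submatrix is allowed and has value one, so a nonempty maximizer is invertible.

Write $L=F(\cdot,\mathcal J)$ and $R=F(\mathcal I,\cdot)$. Maximality has four consequences.

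1. Every entry of $M^{-1}$ is at most $1/\tau$ in magnitude. This follows by comparing $M$ with the submatrices obtained by deleting a row and a column.
2. Every entry of $LM^{-1}$ and of $M^{-1}R$ is at most one in magnitude. This follows from Cramer's rule, by exchanging one row or one column.
3. We have $k\le r$. If $k=r+1$, the hypothesis makes the smallest singular value of $M$ at most $k\zeta$, while item 1 makes it at least $\tau/k$. This contradicts $\tau>k^2\zeta$.
4. Every entry of $F-LM^{-1}R$ is at most $\tau$ in magnitude. The entries in rows $\mathcal I$ or columns $\mathcal J$ vanish. Each other entry is, up to sign, the determinant of a submatrix of size $k+1$ divided by $\det M$. By item 3, that submatrix was among those compared.

If $k=0$, take $\tilde F=0$, which has error at most $\tau\le Ke$.

Otherwise, regard $L$ as an array with $s$ coordinates by merging the index in $\mathcal J$ into its last coordinate. Regard $R$ as an array with $T-s$ coordinates by merging the index in $\mathcal I$ into its first. Their unfoldings are submatrices of unfoldings of $F$. By induction they have approximations $\tilde L,\tilde R$ with error at most $e$ and all unfolding ranks at most $r$.

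Set $\tilde F=\tilde LM^{-1}\tilde R$. Its unfolding at $s$ has rank at most $k$. At an earlier cut, its columns are linear combinations of the columns of the corresponding unfolding of $\tilde L$. At a later cut, the same holds for its rows and $\tilde R$. So every unfolding has rank at most $r$.

Finally,

$$\tilde F-LM^{-1}R=(\tilde L-L)M^{-1}R+LM^{-1}(\tilde R-R)+(\tilde L-L)M^{-1}(\tilde R-R).$$

Items 1, 2 and 4 give

$$\|F-\tilde F\|_\infty\le\tau+2re+\frac{r^2e^2}\tau\le\Big(2(r+1)^2+2r+\tfrac12\Big)e\le Ke .$$

This completes the induction. ∎
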